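# Choosing k examples from a translation memory: a staircase between search time and coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edit-based translation system needs $k$ examples which, once aligned with the source sentence, cover as much of it as possible. For fixed $k$ and a memory of $T$ examples, we study what fraction of the optimal coverage can be guaranteed at each cost between a linear scan and exhaustive search. For the smoothed coverage of Bouthors, Crego and Yvon (with $\lambda<1$), we give explicit thresholds $\rho_1<\dots<\rho_k=1$. Any ratio below $\rho_j$ is achieved with $O(T^j)$ calls to an aligner. Any ratio above $\rho_j$ requires $\Omega(T^{j+1})$ calls when the aligner is an arbitrary black box. For Levenshtein coverage of sentences over an unbounded vocabulary, these exponents are optimal among all algorithms, even after polynomial-time indexing, unless satisfiability of shallow circuits can be decided exponentially faster than by enumeration. In that setting and under that hypothesis, the optimal exponent is an integer for every normalized nondecreasing gain function, except possibly at $k$ ratios.

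**Keywords:** Machine Translation, Translation Memories, Coverage, Sequence Alignment, Fine-Grained Complexity.

## 1 Introduction

A translation memory lets a system reuse fragments of earlier translations. The multi-Levenshtein Transformer (Bouthors et al., 2023) does so explicitly: it edits $k$ retrieved examples and merges the tokens that survive. Here $k$ is small, typically 3, whereas the memory size $T$ reaches millions.

Bouthors et al. (2024) ask how to find the best $k$ examples. They introduce a coverage score with a smoothing parameter $\lambda$, and prove that a linear-time heuristic obtains a fraction $(1+\lambda+\dots+\lambda^{k-1})/k$ of the optimum. For the optimum itself they know of nothing better than trying all $T^k$ combinations. Their best-performing score uses Levenshtein alignments, computed separately for each example, although the editing model is trained on jointly optimized alignments.

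We study what lies between the scan and the enumeration when examples and alignments are chosen together. Our main contribution is to show that the trade-off is a staircase. For $p=1-\lambda>0$, set $\rho_0=0$ and

$$\rho_j=\frac1p\left[1-\Big(1-\frac{pj}{k}\Big)^{\lfloor k/j\rfloor}\Big(1-\frac{p\,(k\bmod j)}{k}\Big)\right],\qquad 1\le j\le k. \tag{1}$$

Up to factors polynomial in sentence length, ratio $\rho_j$ is achievable in time $T^j$, and no better constant ratio is achievable in time $T^{j+1-\delta}$. The second statement is unconditional for black-box aligners. For algorithms that read and index the sentences, it assumes the hardness of circuit satisfiability stated in Section 5. We also prove such a staircase for general gain functions, with thresholds given by a variational formula.

## 2 Related Work

Coverage-driven selection is used for training data by Biçici and Yuret (2011), and for in-context examples by Agrawal et al. (2023) and Gupta et al. (2023). When each example covers a fixed set, smoothed coverage is a concave coverage function. For unbounded $k$, its optimal polynomial-time ratio is $(1-e^{-p})/p$ unless P = NP (Dudycz et al., 2020; Barman et al., 2021). Fahrbach et al. (2026) accelerate the corresponding algorithm.

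For fixed $k$, Nemhauser and Wolsey (1978) determine the best ratio obtainable with $O(T^j)$ evaluations of a submodular function. This is the closest precedent for our staircase, but coverage with joint alignments is not submodular (Appendix A), and its thresholds are different. For $\lambda=0$, ratio (1) follows by greedily adding $j$ examples at a time, in the manner of Nemhauser et al. (1978). Bringmann et al. (2022) ask for the optimal time exponent of every approximation ratio for Maximum $k$-Cover. We answer the analogous question for Levenshtein coverage, and leave theirs open.

Our reduction builds on distributed PCPs (Abboud et al., 2017) and their multiparty form (Karthik et al., 2019). Encoding an interactive proof in subsequences is due to Abboud and Rubinstein (2018) and Chen et al. (2019), whose hardness of nearest-neighbor search essentially gives our step $j=0$. Random partitions as coverage gadgets come from Feige (1998) and Dobzinski et al. (2010). To obtain the higher steps, we combine these tools with threshold secret sharing (Shamir, 1979), so that any $j+1$ cooperating examples reveal a satisfying assignment.

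Our algorithms use the method of Frank and Wolfe (1956) and the energy-increment argument of regularity lemmas (Frieze and Kannan, 1999). The general thresholds are a block version of the correlation gap (Agrawal et al., 2012).

## 3 The "multi-Levenshtein" Coverage

Let $\mathcal D$ be a memory of $T\ge k$ examples. The source $x$ has aspects $n\in[N]$ with weights $w_n\ge0$. Each example $z$ has a nonempty family $\mathcal A(z)$ of subsets of $[N]$, called its *alignments*.

**Definition 1 (Coverage).** A *gain function* is a nondecreasing map $\phi:\{0,\dots,k\}\to\mathbb Q$ with $\phi(0)=0$ and $\phi(1)=1$. For $Z\subseteq\mathcal D$ with $|Z|\le k$, let

$$F(Z)=\max_{(S_z\in\mathcal A(z))_{z\in Z}}\ \sum_n w_n\,\phi\big(|\{z\in Z:n\in S_z\}|\big),\qquad F^*=\max_{|Z|=k}F(Z).$$

*Smoothed coverage* uses $\phi_\lambda(m)=1+\lambda+\dots+\lambda^{m-1}=(1-\lambda^m)/p$, for a rational $\lambda\in[0,1)$ and with $0^0=1$.

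In **Levenshtein coverage**, the aspects are the positions of $x$, all of weight 1. A set $S$ belongs to $\mathcal A(z)$ when the tokens of $x$ at positions $S$ form a subsequence of $z$. For $\lambda=0$, $F$ is the multi-alignment coverage of Bouthors et al. (2023).

The **fixed scores** of Bouthors et al. (2024) assign values $v^{(n)}(z)\ge0$ to each example. Their smoothed score equals
$$\sum_n\int_0^\infty\phi_\lambda\big(|\{z\in Z:v^{(n)}(z)>t\}|\big)\,dt.$$
This is Definition 1 with one alignment per example and one aspect for each $n$ and each interval between consecutive values.

**Definition 2 (Aligner).** A call to the aligner specifies at most $k$ examples and, for each aspect, a reward for each possible subset of them covering it. The aligner returns alignments of maximum total reward, breaking ties by a fixed order.

For sentences of length at most $L$, a call takes time $O(L^{k+1})$ by the usual dynamic program over tuples of prefixes.

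## 4 Searching the Memory

### 4.1 Definitions

The next definition measures the loss when a solution is assembled from independent groups, each containing at most $j$ examples that had to be searched for.

**Definition 3 (Thresholds).** A *template* consists of a set $K\subseteq[k]$ of *known roles* and a random probability law $q$ on subsets of $[k]$, where $q$ takes finitely many values. Given $q$, let $\xi_1,\xi_2,\dots$ be independent with law $q$. We require $V=\mathbb E\,\phi(|\xi_1|)>0$.

A *$j$-grouping* is a list $B=(B_1,\dots,B_s)$ of nonempty subsets of $[k]$ such that $\sum_b|B_b|\le k$, each $|B_b\setminus K|\le j$, and each known role occurs at most once. Define

$$V_B=\mathbb E\,\phi\Big(\sum_b|\xi_b\cap B_b|\Big),\qquad \rho_j(\phi)=\inf_{\text{templates}}\ \max_B\ \frac{V_B}{V}.$$

These thresholds satisfy $0=\rho_0(\phi)\le\dots\le\rho_k(\phi)=1$.

### 4.2 Maximizing smoothed coverage

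We allow an additive cost $c(Z)=\sum_{z\in Z}c(z)$, for instance a penalty on long examples.

Suppose a set $K$ of examples has already been chosen, and $k'=k-|K|>j$. Split $k'=j_1+\dots+j_s$, with $j_1=\dots=j_{s-1}=j$ and $1\le j_s\le j$. Put

$$\theta_b=j_b/k',\qquad \alpha_b=1-p\theta_b,\qquad A=\prod_b\alpha_b,\qquad r_b=\frac{\ln A}{\ln\alpha_b}. \tag{2}$$

Then $0<\alpha_b<1$, $r_b>1$ and $\sum_b1/r_b=1$.

A *column* $\gamma$ for block $b$ is a set $J$ of $j_b$ available examples, together with an alignment for each member of $K\cup J$. If aspect $n$ is covered by $\kappa$ members of $K$ and $h$ members of $J$, set $u_n(\gamma)=\alpha_b^{\kappa}\lambda^{h}$. Set $c(\gamma)=c(J)$. Both quantities extend linearly to distributions $\mu$ over columns.

For $\varepsilon\in(0,1)$, let $\zeta=\varepsilon/(5k)$. Choose $\eta=\zeta^{O(1)}$ in $(0,1)$ so that each map $u\mapsto u^{r_b-1}$ varies by at most $\zeta$ on subintervals of $[0,1]$ of length $\eta$. Let $\tau=\lceil\eta^{-1}\ln(1/\zeta)\rceil$.

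> **Algorithm 1: Reweight$(K,U,b)$**, where $U$ is the set of available examples.
> 1. Start with $\mu$ concentrated on a column of minimum cost.
> 2. Repeat $\tau$ times:
>    - compute $W_n=u_n(\mu)^{r_b-1}$ to additive accuracy $\zeta$;
>    - find a column $\gamma$ minimizing $\frac1p\sum_nw_nW_nu_n(\gamma)+c(\gamma)$, with one aligner call per set $J$;
>    - set $\mu\leftarrow(1-\eta)\mu+\eta\gamma$.
> 3. Return the examples of $U$ that occur in $\mu$.

> **Algorithm 2: Search$(K)$.**
> 1. If $k-|K|\le j$, record every $k$-set containing $K$ and stop.
> 2. Set $P\leftarrow\emptyset$. For $b=1,\dots,s$, add Reweight$(K,\mathcal D\setminus(K\cup P),b)$ to $P$, provided at least $j_b$ examples are available.
> 3. Record every $k$-subset of $K\cup P$.
> 4. Call Search$(K\cup\{z\})$ for each $z\in P$.

We run Search$(\emptyset)$ and output the recorded set that maximizes $F-c$.

## 5 Computational Framework

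Throughout, $k$, $\lambda$ and $\phi$ are constants. An algorithm *achieves ratio $\rho$* if on every instance it returns, with probability at least $1/2$, a $k$-set $Z$ with $F(Z)\ge\rho F^*$.

**Black-box model.** The families $\mathcal A(z)$ are arbitrary and accessible only through the aligner. We count calls.

**Sentence model.** The score is Levenshtein coverage, on sentences of length at most $L$ over an unrestricted vocabulary. A *scheme of exponent $e$* indexes the memory in time $(TL)^{O(1)}$, and then handles each source sentence in time $T^eL^{O(1)}$.

**Hypothesis H.** For no $\delta>0$ can a randomized algorithm decide, in time $O(2^{(1-\delta)\nu})$, the satisfiability of fan-in-two circuits with $\nu$ inputs and depth at most $\nu^{1/3}$.

Hypothesis H follows from NC-SETH (Abboud et al., 2016). It also follows from the same hardness statement for CNF formulas with polynomially many clauses of unbounded width. The algorithms reported in 2026 to refute ETH and SETH concern bounded width (see MIT Hardness Group et al., 2026). To our knowledge they do not affect H.

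## 6 Results

The proofs are in Appendix B.

**Theorem 1 (Algorithm).** Consider smoothed coverage, with $1\le j\le k$ and $\varepsilon\in(0,1)$. Algorithm 2 is deterministic and makes $T^j(2/\varepsilon)^{O(1)}$ aligner calls. Its output $Z$ satisfies, for every $k$-set $O$,
$$F(Z)-c(Z)\ \ge\ \rho_jF(O)-c(O)-\varepsilon F^*.$$
For Levenshtein coverage with $c=0$, ratio $\rho_j$ itself is achieved in time $T^jL^{O(1)}$.

**Theorem 2 (Black-box lower bound).** Consider smoothed coverage, with $0\le j<k$ and fixed $\varepsilon>0$. In the black-box model, achieving ratio $\rho_j+\varepsilon$ requires $\Omega(T^{j+1})$ calls, even with $O(\log T)$ aspects of unit weight.

**Theorem 3 (Sentences).** Fix any gain function $\phi$ and any $\varepsilon>0$. In the sentence model:

1. For $1\le j\le k$, a deterministic scheme of exponent $j$ achieves ratio $\rho_j(\phi)-\varepsilon$, without an index.
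2. Under H, for $0\le j<k$, no scheme of exponent smaller than $j+1$ achieves ratio $\rho_j(\phi)+\varepsilon$, even when $L=T^{o(1)}$.
3. For smoothed coverage, $\rho_j(\phi_\lambda)=\rho_j$.

**Corollary (The staircase).** Under H, the least exponent at which ratio $\rho\in(0,1]$ is achievable for smoothed Levenshtein coverage is $\min\{j:\rho_j\ge\rho\}$. For any gain function $\phi$, it is $\min\{j:\rho_j(\phi)\ge\rho\}$ whenever $\rho$ is not itself a threshold.

**Role of $\lambda$.** Table 1 gives the guarantees for $k=3$. For smoothed Levenshtein coverage at $\lambda=0.5$, time linear in $T$ guarantees 84% of the optimum. Under H, guaranteeing 85% takes essentially quadratic time, and 89% is essentially as costly as exact optimization.

| $\lambda$ | Bouthors et al. (2024) | $(1-e^{-p})/p$ | $\rho_1$ | $\rho_2$ | $\rho_3$ |
|---|---|---|---|---|---|
| 0 | 0.333 | 0.632 | 0.704 | 0.778 | 1 |
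| 0.2 | 0.413 | 0.688 | 0.757 | 0.822 | 1 |
| 0.5 | 0.583 | 0.787 | 0.843 | 0.889 | 1 |

*Table 1: Ratios for $k=3$. The two earlier guarantees concern fixed scores, for which the classical greedy bound is 0.704.*

**Comparison with fixed scores.** Theorem 1 applies to the original objective of Bouthors et al. (2024). For fixed $\varepsilon$, the multipliers $W$ are step functions of the level $t$ with $O(1)$ steps, so a call costs $O(N)$. This gives ratio $\rho_1-\varepsilon$ in time $O(NT)$.

The lower bounds do not extend to fixed scores. For $k=4$ and $\lambda=0$, partial enumeration achieves $7/9$ on fixed scores in quadratic time (Nemhauser and Wolsey, 1978), whereas $\rho_2=3/4$. Under H, choosing the alignments therefore makes retrieval strictly harder.

## 7 Conclusion

Under H, we have determined the time exponent of every approximation ratio for selecting and aligning $k$ examples under smoothed Levenshtein coverage. Changing the gain function moves the thresholds, but the exponents between them remain integers.

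These are worst-case results about coverage, and they make no prediction about translation quality. The constants in the algorithms are large. The hard instances use a growing vocabulary and examples much longer than the source. Whether the staircase persists when all sentences have comparable lengths remains open.

## A Illustration

Take $\lambda=0$ and the source *the cat sleeps*. Let $z_1$ be *here sleeps the cat*, $z_2$ be *the dog barks*, and $z_3$ be *my cat purrs*. The first example can cover *the cat* or *sleeps*, but not both. Hence
$$F(\{z_1\})=F(\{z_1,z_2\})=F(\{z_1,z_3\})=2,\qquad F(\{z_1,z_2,z_3\})=3.$$
So $F$ is not submodular. Fixing the longest alignment of $z_1$ in advance also makes full coverage impossible.

## B Proofs

### B.1 Elementary inequalities and Theorem 3(3)

For $0<\vartheta\le1$, let $a(\vartheta)$ be the minimum of $\prod_b(1-pt_b)$ over finite lists with $0\le t_b\le\vartheta$ and $\sum_bt_b\le1$.

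**Lemma 1.** Let $j\ge1$, and use notation (2) in (b)–(d).

- (a) $\rho_j=(1-a(j/k))/p$, and $\rho_j$ increases strictly with $j$.
- (b) If $m$ of $k'$ items are marked, the number $H$ of marked items in a uniform $j_b$-subset satisfies $\mathbb E\lambda^H\le\alpha_b^m$.
- (c) For $\beta_1,\dots,\beta_s\in\{0,1\}$, we have $\sum_b\theta_b\lambda^{\beta_b}\le\prod_b\alpha_b^{\beta_b}$.
- (d) For $0\le m\le k$, we have $(1-A^m)/p\ge\rho_j\phi_\lambda(m)$.

*Proof.* (a) Adding entries cannot increase the product, so assume $\sum t_b=1$. Since $(1-pt)(1-pt')=1-p(t+t')+p^2tt'$, moving mass from an entry to one at least as large decreases the product. The minimum is therefore attained at $(\vartheta,\dots,\vartheta,\text{remainder})$, which gives (1). If $j<k$, raising the cap to $(j+1)/k$ permits a further strictly decreasing move.

(b) By symmetry, fix the subset and mark a uniform $m$-set. Then $\mathbb E\lambda^H$ is the $m$-th elementary symmetric mean of $j_b$ copies of $\lambda$ and $k'-j_b$ copies of 1. Their average is $\alpha_b$, so Maclaurin's inequality applies.

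(c) The left side is $1-\sum_bp\theta_b\beta_b$, which is at most $\prod_b(1-p\theta_b\beta_b)$.

(d) The function $a$ is nonincreasing. Thus $\bar a=a(j/k)$ satisfies $\bar a\ge a(j/k')=A$ and $\bar a\ge a(1)=\lambda$. It follows that
$$(1-A^m)/p\ge(1-\bar a^m)/p=\rho_j(1+\bar a+\dots+\bar a^{m-1})\ge\rho_j\phi_\lambda(m).\qquad\square$$

*Proof of Theorem 3(3).* The case $j=0$ is immediate. For $j\ge1$, take $K=\emptyset$ and $q$ uniform on singletons. Then $V=1$, and by Lemma 1(a) every $j$-grouping satisfies
$$V_B=\frac1p\Big(1-\prod_b\big(1-p|B_b|/k\big)\Big)\le\rho_j. \tag{3}$$

Conversely, take any template. If $k'=k-|K|\le j$, the grouping $([k])$ has value $V$. Otherwise, let the $B_b$ be independent uniform $j_b$-subsets of $[k]\setminus K$. Add each known role independently to one block, choosing block $b$ with probability $\theta_b$. Given $q$, Lemma 1(b,c) and Hölder's inequality yield
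$$\mathbb E\,\lambda^{\sum_b|\xi_b\cap B_b|}\le\prod_b\mathbb E\,\alpha_b^{|\xi_1|}\le\prod_b\big(\mathbb E\,A^{|\xi_1|}\big)^{1/r_b}=\mathbb E\,A^{|\xi_1|}.$$
By Lemma 1(d), the average of $V_B$ is at least $\rho_jV$. $\square$

### B.2 Guarantee of the algorithm (Theorem 1)

For block $b$, define the convex potential
$$\Phi_b(\mu)=\frac1{pr_b}\sum_nw_nu_n(\mu)^{r_b}+c(\mu).$$

**Lemma 2.** The final distribution $\mu_b$ of Algorithm 1 satisfies $\Phi_b(\mu_b)\le\Phi_b(\mu^*)+5\zeta F^*$ for every distribution $\mu^*$ over available columns.

*Proof.* Since $\alpha_b\ge\lambda$, a column covering $n$ a total of $m$ times has $0\le1-u_n\le p\phi_\lambda(m)$. A column has at most $k$ examples. Hence, for all distributions $\mu,\mu'$,
$$\sum_nw_n(1-u_n(\mu))\le pF^*,\qquad\sum_nw_n|u_n(\mu)-u_n(\mu')|\le2pF^*. \tag{4}$$

Let $G=\Phi_b(\mu)-\Phi_b(\mu^*)$. Initially $G\le F^*$, by (4), the minimality of the initial cost, and $1-u^{r_b}\le r_b(1-u)$.

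At a given iteration, put $\ell(\cdot)=\frac1p\sum_nw_nu_n(\mu)^{r_b-1}u_n(\cdot)+c(\cdot)$. The choice of $\gamma$ and (4) give $\ell(\gamma)\le\ell(\mu^*)+2\zeta F^*$. Convexity gives $\ell(\mu^*)-\ell(\mu)\le-G$.

By the mean value theorem, the choice of $\eta$, and (4), the update adds at most $\eta(\ell(\gamma)-\ell(\mu))+2\eta\zeta F^*$ to $\Phi_b$. So the new gap is at most $(1-\eta)G+4\eta\zeta F^*$. After $\tau$ iterations, $G\le5\zeta F^*$. $\square$

*Proof of Theorem 1.* Fix $O$ and optimal alignments for it, covering aspect $n$ exactly $m_n$ times. Let $K$ be maximal among the subsets of $O$ on which Search is called. If $k-|K|\le j$, then $O$ is recorded and we are done. Otherwise, maximality implies $P\cap O=\emptyset$ in this call. Thus $O\setminus K$ is available to every block.

Let $\mu_b^*$ choose a uniform $j_b$-subset of $O\setminus K$, with the fixed optimal alignments. Lemma 1(b) gives $u_n(\mu_b^*)\le\alpha_b^{m_n}$. Also $c(\mu_b^*)=\theta_bc(O\setminus K)$. Summing Lemma 2 over the blocks,
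$$\sum_b\Phi_b(\mu_b)\le\frac1p\sum_nw_nA^{m_n}+c(O\setminus K)+\varepsilon F^*. \tag{5}$$

Draw independent columns $\gamma_b\sim\mu_b$. Their sets $J$ are disjoint, and together with $K$ they form a recorded set $Z'$. Each example outside $K$ keeps the alignment from its column. Each member of $K$ independently takes its alignment from $\gamma_b$ with probability $\theta_b$.

Let $X_n$ be the number of these alignments containing $n$. Lemma 1(c), independence and Young's inequality give
$$\mathbb E\lambda^{X_n}\le\prod_bu_n(\mu_b)\le\sum_b\frac{u_n(\mu_b)^{r_b}}{r_b}.$$
Using (5),
$$\mathbb E[F(Z')-c(Z')]\ge\frac1p\sum_nw_n-c(K)-\sum_b\Phi_b(\mu_b)\ge\sum_nw_n\frac{1-A^{m_n}}p-c(O)-\varepsilon F^*.$$
Lemma 1(d) gives the stated guarantee.

The recursion has depth at most $k$ and branching at most $k(\tau+1)$. Each node needs $T^j\tau^{O(1)}$ calls, including those that evaluate its recorded sets. This proves the bound on calls.

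For Levenshtein coverage, $F^*\le kL$, and $F(Z)-\rho_jF^*$ is a multiple of $1/C$ for an integer $C=C(k,\lambda)$. Taking $\varepsilon=1/(2CkL)$ makes this difference nonnegative. $\square$

### B.3 The black-box lower bound (Theorem 2)

Start with $\mathcal A(z)=\{\emptyset\}$ for every $z$. For each $j$-set $J\subseteq\mathcal D$ and each injection $\iota:J\to[k]$, draw $D=T^{j+2}$ independent uniform maps $g:[N]\to[k]$, called *decoys*. Each decoy adds $g^{-1}(\iota(z))$ to $\mathcal A(z)$ for all $z\in J$. Call this instance $\mathcal I_0$.

To obtain $\mathcal I_1$, independently draw uniform distinct *planted* examples $o_1,\dots,o_k$ and one more uniform map $g_*$. Add $g_*^{-1}(i)$ to $\mathcal A(o_i)$. In $\mathcal I_1$ we have $F^*\ge N$.

Consider at most $k$ distinct pairs $(g,i)$, with at most $j$ pairs for any one map $g$. By (3), the sets $g^{-1}(i)$ have expected gain at most $\rho_j$ on each aspect. The aspects are independent, and there are $T^{O(1)}$ choices of pairs. Take $N$ to be a large enough multiple of $\log T$. By Hoeffding's inequality, with probability $1-o(1)$ all these choices have gain below $(\rho_j+\varepsilon)N$. A successful output must then contain at least $j+1$ planted examples.

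Fix the algorithm's coins and count its output as a final call. Suppose it makes at most $Q\le T^{j+1}$ calls. Its run on $\mathcal I_0$ is independent of the planted examples. So the probability that some call in this run contains $j+1$ of them is $O(Q/T^{j+1})$.

For a $j$-set $J$ of planted examples, let $\mathcal I_J$ be $\mathcal I_0$ with only the planted alignments of $J$ added. Given the $o_i$, the map $g_*$ in $\mathcal I_J$ is exchangeable with the $D$ decoys of the injection $o_i\mapsto i$ on $J$. Deleting one of these $D+1$ maps changes the run only if it is the sole provider of a returned alignment. At most $kQ$ maps have this property. Hence the runs on $\mathcal I_J$ and $\mathcal I_0$ differ with probability at most $kQ/(D+1)=o(1)$.

Outside these events, the runs on $\mathcal I_1$ and $\mathcal I_0$ coincide, by induction on the calls. Indeed, the planted examples in the next call lie in some $J$, so its answer is the same in $\mathcal I_1$, $\mathcal I_J$ and $\mathcal I_0$. The success probability is thus $O(Q/T^{j+1})+o(1)$. $\square$

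### B.4 The lower bound for sentences (Theorem 3(2))

Suppose a scheme achieves ratio $\rho_j(\phi)+\varepsilon\le1$, with indexing time $(TL)^C$ and query time $T^{j+1-\delta}L^C$, where $C\ge1$ and $0<\delta\le1$. Choose a template such that
$$V_B<(\rho_j(\phi)+\varepsilon/2)V\quad\text{for every $j$-grouping }B. \tag{6}$$
By continuity, we may take all its probabilities to be dyadic. Since $([k])$ violates (6), there are at least $j+1$ roles outside $K$.

Let $\Gamma$ be a circuit as in H. Let $\mathbb F$ be a field of characteristic 2 with $\nu^2\le|\mathbb F|<2\nu^2$. We use the sum-check protocol (Lund et al., 1992; Goldwasser et al., 2015) in the following form.

**Lemma 3.** There is a protocol of $O(\nu^{2/3})$ rounds. In each, a prover sends at most three field elements and then receives a uniform coin from $\mathbb F$. The verifier runs in time $2^{o(\nu)}$ and does not see the assignment. It either rejects or outputs a value $v$ and a linear form $\psi$ on $\mathbb F^\nu$, where $\psi$ depends only on the coins. For each fixed $Y\in\{0,1\}^\nu$:

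- if $\Gamma(Y)=1$, some prover always obtains an output with $\psi(Y)=v$;
- if $\Gamma(Y)=0$, every prover obtains such an output with probability $O(1/\nu)$.

*Proof.* Expand $\Gamma$ into a complete binary tree of NAND gates, of depth $d=O(\nu^{1/3})$, with literals or constants at the leaves. Let $G_t$ be the vector of values at depth $t$ under $Y$. Begin with the claim $G_0=1$.

Since $\mathrm{NAND}(\beta,\beta')=1+\beta\beta'$, a linear claim about $G_t$ can be rewritten as $\sum_gf_g(G_{t+1})f'_g(G_{t+1})=v$. The sum has $2^t$ terms, and $f_g,f_g'$ are linear forms.

While several terms remain, pair them. The prover sends a polynomial $Q$ of degree at most 2, allegedly
$$\sum_{\text{pairs }(g,h)}\big((1-X)f_g+Xf_h\big)(G_{t+1})\cdot\big((1-X)f'_g+Xf'_h\big)(G_{t+1}).$$
The verifier checks $Q(0)+Q(1)=v$ and draws a coin $\omega$. The new claim is that this sum at $X=\omega$ equals $Q(\omega)$.

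When one term $f(G_{t+1})f'(G_{t+1})=v$ remains, the prover sends the alleged factors $v_1,v_2$. The verifier checks $v_1v_2=v$ and draws $\omega$. The new claim is $(f+\omega f')(G_{t+1})=v_1+\omega v_2$.

Honest messages preserve true claims. If the check passes, a false claim becomes true with probability at most $2/|\mathbb F|$. After at most $d^2$ rounds we have a linear claim about the leaves, hence about $Y$. All the forms depend only on the coins. $\square$

**Sharing the assignment.** Let $m=\lfloor\nu/(2C+2k)\rfloor$, and write $Y=(y,y')$ with $y'\in\{0,1\}^{(j+1)m}$. Read $y'$ as a polynomial of degree at most $j$ over $\mathbb F_{2^m}$. Its values at $k$ fixed distinct points are its *shares* $s_1,\dots,s_k\in\{0,1\}^m$. For each $(j+1)$-set $I\subseteq[k]\setminus K$, interpolation gives $\mathbb F_2$-linear maps $\Lambda_{I,i}$ with $y'=\sum_{i\in I}\Lambda_{I,i}(s_i)$.

Add a last round, whose coin is ignored. In it the prover sends field elements $v_0$, $(v_{I,i})_{i\in I}$ for every $I$, and $(d_i)_{i\notin K}$. There are now $R=O(\nu^{2/3})$ rounds, with coins $\omega=(\omega_1,\dots,\omega_R)$. The messages form a *transcript* $\pi=(\pi_1,\dots,\pi_R)\in M^R$, where $M=\mathbb F^{O(1)}$. Define three tests on $(\pi,\omega)$.

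- *Public test:* the verifier does not reject, and $v_0+\sum_{i\in I}v_{I,i}=v$ for every $I$.
- *Test of $y$:* $v_0=\psi(y,0)$.
- *Test of $(i,s)$,* for $i\notin K$ and $s\in\{0,1\}^m$: $v_{I,i}=\psi(0,\Lambda_{I,i}(s))$ for every $I\ni i$, and $d_i$ equals the fingerprint $\sum_{l=1}^ms[l]\,\omega_1^l$.

**The sentences.** Embed $M^R$ in a field of characteristic 2 and size $O(|M|^R)$. Draw $q$ from the template and, independently, a uniform polynomial of degree less than $k$ over this field. Compose the polynomial with a fixed map sending the uniform law to $q$. As all probabilities are dyadic, this is uniform sampling from a multiset $\mathcal H$ of $O(|M|^{Rk})$ functions $h:M^R\to2^{[k]}$. At any $k$ distinct transcripts, the values of $h$ are distributed as $\xi_1,\dots,\xi_k$.

Introduce *pads* $e_1,\dots,e_R\in[\nu|M|]$, and write $e=(e_1,\dots,e_R)$. The source $x_y$ has one position for each tuple
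$$(e_1,\omega_1,\dots,e_R,\omega_R,h),$$
in lexicographic order. That position carries the token $(e,\omega,h,\psi(y,0))$, so all tokens of $x_y$ are distinct.

The memory has an example $z_{i,s}$ for each $i\notin K$ and each $s\in\{0,1\}^m$, and a single example $z_i$ for each $i\in K$. We call $i$ the *role* of the example. To write an example of role $i$, go through the tuples
$$(\pi_1,e_1,\omega_1,\dots,\pi_R,e_R,\omega_R,h)$$
in lexicographic order. Write the token $(e,\omega,h,v_0)$ whenever $i\in h(\pi)$, the public test passes and, in the case of $z_{i,s}$, the test of $(i,s)$ passes.

The memory does not depend on $y$. We have $T=\Theta(2^m)$ and $L=2^{O(R\log\nu)}=T^{o(1)}$. Each sentence is built in time $2^{o(\nu)}$.

**Lemma 4.** If $\Gamma(y,y')=1$ for some $y'$, then $F^*\ge VN$ for the source $x_y$.

*Proof.* Select the examples $z_{i,s_i}$ given by the shares of $y'$, and all the $z_i$. The honest transcript passes their tests, the public test and the test of $y$. Its message $\pi_l$ depends only on $\omega_1,\dots,\omega_{l-1}$, so inserting these messages into the source tuples preserves lexicographic order. The example of role $i$ can therefore cover every position with $i\in h(\pi)$. The average gain is $\mathbb E\,\phi(|h(\pi)|)=V$. $\square$

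**Lemma 5.** If $\Gamma$ is unsatisfiable, then $F^*\le(\max_BV_B+o(1))N$ for every source $x_y$.

*Proof.* Fix $k$ examples and a subsequence matching between each of them and $x_y$. Consider the matched tuples of one example $z$. Call a prefix $(e_1,\omega_1,\dots,e_l)$ *pure* if all matched tuples extending it agree on $\pi_1,\dots,\pi_l$.

Fix a pure prefix ending at $e_{l-1}$, and a coin $\omega_{l-1}$. For $l=1$, fix nothing. Along the matched tuples extending these values, $\pi_l$ is nondecreasing by the order of $z$, and $e_l$ is nondecreasing by the order of $x_y$. The message changes fewer than $|M|$ times, so fewer than $|M|$ values of $e_l$ give an impure prefix. A uniform $(e,\omega)$ thus has an impure prefix with probability at most $R/\nu$.

To each prefix, associate the message $\pi_l$ of the first matched tuple extending it, or an arbitrary message if there is none. For fixed pads, this is a valid prover strategy, since $\pi_l$ depends only on earlier coins. Let $\sigma_z(e,\omega)$ be its transcript. If all prefixes are pure, every matched tuple of $z$ over $(e,\omega)$ has this transcript. If there is such a tuple, the transcript passes the public test, the test of $y$, and the test of $z$ if it has one.

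Call $(e,\omega)$ *bad* in any of three cases.

1. One of the examples has an impure prefix.
2. Two examples $z_{i,s}$ and $z_{i,s'}$ with $s\ne s'$ have equal fingerprints. For each pair, this has probability at most $m/|\mathbb F|$.
3. There are $j+1$ examples $(z_{i,s_i})_{i\in I}$ with distinct roles such that the transcript $\sigma_z(e,\omega)$ of the first passes all their tests, the public test and the test of $y$.

In case 3, $\psi(Y)=v$ holds for the fixed assignment $Y=(y,\sum_{i\in I}\Lambda_{I,i}(s_i))$. By Lemma 3, this has probability $O(1/\nu)$. So only an $o(1)$ fraction of pairs $(e,\omega)$ is bad.

At any other pair, group the examples that have matched tuples there by their transcripts. Within a group the roles are distinct, and at most $j$ lie outside $K$. Each known role occurs at most once overall. The role sets therefore form a $j$-grouping $B$, with distinct transcripts $\pi^1,\dots,\pi^s$. Position $(e,\omega,h)$ is covered at most $\sum_b|h(\pi^b)\cap B_b|$ times, so the average gain over $h$ is at most $V_B$. Bad pairs contribute at most $\phi(k)$ per position. $\square$

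*Proof of Theorem 3(2).* Index the memory once. For each $y$, query $x_y$ and evaluate $F$ on the returned set by dynamic programming. Accept if some value of $F/(VN)$ exceeds a fixed rational strictly between $\rho_j(\phi)+\varepsilon/2$ and $\rho_j(\phi)+\varepsilon$.

By (6) and Lemma 5, unsatisfiable circuits are rejected for large $\nu$. By Lemma 4, satisfiable circuits are accepted with probability at least $1/2$. The total time is
$$2^{Cm+o(\nu)}+2^{\nu-(j+1)m}\,2^{(j+1-\delta)m+o(\nu)}\le2^{\nu/2+o(\nu)}+2^{\nu-\delta m+o(\nu)},$$
which contradicts H. $\square$

### B.5 Arbitrary gain functions (Theorem 3(1))

In this subsection, a *column* on $B\subseteq[k]$ assigns distinct aligned examples to the roles in $B$. Its *pattern* at position $n$ is the set of roles covering $n$. Its *profile* on a partition of $[N]$ counts the positions of each pattern in each cell.

For a bounded number of cells there are $L^{O(1)}$ profiles. Adding these counters to the aligner's dynamic program decides, in time $L^{O(1)}$, whether given examples realize a given profile. It also recovers the alignments.

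**The algorithm.** Put $\zeta=\varepsilon/(k2^{k/2}\phi(k))$. A recursive call receives examples assigned to a set $K$ of roles, initially empty. A *run* starts from the trivial partition and makes at most $k\lceil\zeta^{-2}\rceil$ steps of the following kind.

1. Choose $B$ with $|B\setminus K|\le j$, and a profile on the current partition.
2. Find the first column with this profile that uses the assigned examples on $B\cap K$ and fresh examples elsewhere. *Fresh* means neither assigned nor used earlier in the run. Stop if there is no such column.
3. Refine the partition by the patterns of this column.

The call explores all $L^{O(1)}$ runs, each in time $T^jL^{O(1)}$, and shortlists every example they use. It then recurses on every way of assigning one of these unassigned examples to a role outside $K$. The depth is at most $k$, so the final shortlist has size $L^{O(1)}$. Output its best subset of size at most $k$, completed arbitrarily to size $k$.

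**Analysis.** Assume $F^*>0$. Let $o_1,\dots,o_k$ be optimal, with patterns $\xi^*(n)$. Take a maximal $K$ for which a call receives the assignment $(o_i)_{i\in K}$. No run of this call uses an $o_i$ with $i\notin K$, so these examples remain fresh. A *faithful* step, meaning one that requests the profile of $\xi^*\cap B$, therefore always succeeds.

For a partition $\mathcal P$, let $q_{\mathcal P}(n,\cdot)$ be the empirical law of $\xi^*$ on the cell of $n$. Define
$$\mathcal E(\mathcal P)=\sum_n\sum_{\xi\ne\emptyset}q_{\mathcal P}(n,\xi)^2\le|\{n:\xi^*(n)\ne\emptyset\}|\le F^*.$$
If $\mathcal P'$ refines $\mathcal P$, orthogonality gives
$$\sum_n\sum_{\xi\ne\emptyset}\big(q_{\mathcal P'}(n,\xi)-q_{\mathcal P}(n,\xi)\big)^2=\mathcal E(\mathcal P')-\mathcal E(\mathcal P). \tag{7}$$

Consider the following run, organized in phases. Suppose a phase starts at partition $\mathcal P_0$. The set $K$ and the law $q_{\mathcal P_0}(n,\cdot)$, for uniform $n$, form a template with $V=F^*/N$. Choose a $j$-grouping with $NV_B\ge\rho_j(\phi)F^*$. Make faithful steps for $B_1,\dots,B_s$, obtaining patterns $\chi_1,\dots,\chi_s$ and partitions $\mathcal P_1,\dots,\mathcal P_s$.

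Among $\lceil\zeta^{-2}\rceil$ phases, one increases $\mathcal E$ by at most $\zeta^2F^*$. Fix that phase. Its examples are distinct and form a shortlisted set $Z$ with $|Z|\le k$. Define
$$H_b=\sum_n\mathbb E\,\phi\Big(\sum_{l\le b}|\chi_l(n)|+\sum_{l>b}|\xi_l\cap B_l|\Big),$$
where, at position $n$, the $\xi_l$ are independent with law $q_{\mathcal P_0}(n,\cdot)$. Then $H_0=NV_B$ and $H_s\le F(Z)$.

Let $g_n(t)$ be the $n$-th term of $H_b$ with $|\chi_b(n)|$ replaced by $t$. As a function of $n$, it is constant on cells of $\mathcal P_{b-1}$. Since step $b$ is faithful,
$$H_b-H_{b-1}=\sum_n\sum_{\xi\ne\emptyset}\Delta(n,\xi)\,\big[g_n(|\xi\cap B_b|)-g_n(0)\big],\qquad\Delta=q_{\mathcal P_{b-1}}-q_{\mathcal P_0}.$$

Each $\Delta(\cdot,\xi)$ sums to zero on every cell of $\mathcal P_0$. We may therefore subtract from the bracket the value it would take if $\chi_1(n),\dots,\chi_{b-1}(n)$ were empty, as that value is constant on these cells. The difference has absolute value at most $\phi(k)$. It vanishes outside the positions covered by $\chi_1,\dots,\chi_{b-1}$, which number at most $F^*$.

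By Cauchy–Schwarz and (7), $|H_b-H_{b-1}|\le\phi(k)2^{k/2}\zeta F^*$. Summing over $b\le s\le k$ gives $F(Z)\ge(\rho_j(\phi)-\varepsilon)F^*$. $\square$
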